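\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf{Prob}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Rr}{\mathrm R_{\rm rev}}
\newcommand{\Rf}{\mathrm R_{\rm flat}}
\newcommand{\Ra}{\mathrm R_{\rm all}}

\begin{document}

\title{Minimal Resistance of Convex Bodies without Symmetry
in an Isotropic Medium of Positive Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider convex bodies of given length and projection, with no symmetry
imposed, moving in a rarefied medium with an arbitrary isotropic distribution
of thermal velocities. In two dimensions we find all bodies of least
resistance. We give a necessary and sufficient condition for the four types
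of Plakhov and Torres to suffice, and verify it for the gaussian distribution
at every speed. In dimension $d\ge3$ bodies of revolution are never optimal.
Among convex bodies with a flat maximal cross section, the greatest relative
gain over them is $(2+o(1))\ln d/d$ as $d\to\infty$ at positive temperature,
and $(6+o(1))\ln d/d$ in Newton's original medium. At positive temperature
and for large $d$, bodies with no such cross section do strictly better.
\end{abstract}

\section{Introduction}

In the \emph{Principia}, Newton asked which convex body of revolution, of
given length and width, meets the least resistance in a very rare medium.
His particles are at rest, do not interact, and are reflected elastically.
The rear of the body plays no role in this model. Once the particles have
thermal motion they hit the rear as well, and the available length has to be
shared between two surfaces.

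Plakhov and Torres \cite{PT1} studied the thermal problem for symmetric convex
figures in the plane and obtained four types of minimizers. Their argument
uses, without proof, that the front and the rear pressure have one inflection
point each. In \cite{PT2} they showed that this may fail for the rear
pressure, and that a fifth type then appears. That paper solves the problem
for bodies of revolution in all dimensions. It assumes a velocity density
$\sigma(|v|)$ of class $C^1$ with $\sigma'(r)/r$ negative, bounded below and
increasing. The regions of the different types for the gaussian density are
found there numerically, and we know of no earlier proof that the fifth type
is absent in this case. Accounts of the model are given in \cite{Pl,But}; a
related planar problem with prescribed area is solved in \cite{LP}.

At zero temperature, axial symmetry was dropped by Buttazzo and Kawohl
\cite{BK}. Brock, Ferone and Kawohl \cite{BFK} proved that Newton's body then
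ceases to be optimal. Better bodies and necessary conditions are known
\cite{LRP,LZ,LWZ}, but the minimum is not. We have found no study of its
dependence on the dimension.

Here we remove both the symmetry of the body and the conditions on $\sigma$.
Let $D$ be the closed unit ball of $\mathbb R^{d-1}$. A compact convex body in
$\mathbb R^d$ is \emph{admissible} if its projection on $\mathbb R^{d-1}$ is
$D$ and its projection on the vertical axis is $[0,h]$. It moves upwards with
speed $V>0$. Let
$$
\Ra\le\Rf\le\Rr
$$
be the infima of resistance over, respectively, all admissible bodies, those
having a \emph{flat midsection} $D\times\{z_0\}$, and bodies of revolution.
The papers \cite{PT1,PT2} concern $\Rr$.

For $d=2$ the three values coincide, and we describe all minimizers in every
isotropic medium (theorem~\ref{t:plane}). We determine exactly when the four
types of \cite{PT1} suffice (theorem~\ref{t:four}). For $d\ge3$ one always has
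$\Rf<\Rr$, and we bound the gain uniformly in the medium, $V$ and $h$
(theorem~\ref{t:bounds}). The main effort goes into theorem~\ref{t:asym},
which gives the exact asymptotics of the gain. In an ideal gas, as
$d\to\infty$,
$$
\frac{\Rf}{\Rr}=1-(2+o(1))\frac{\ln d}{d},\qquad
\frac{\Ra}{\Rr}\le1-\Big(\frac83-o(1)\Big)\frac{\ln d}{d}.
$$

Section~\ref{s:2} reduces the pressure to a function of one variable.
Section~\ref{s:3} solves the planar problem, and section~\ref{s:4} treats
gaussian and related distributions. Sections~\ref{s:5} and~\ref{s:6} deal with
$d\ge3$.

\section{Pressure and Resistance in an Arbitrary Isotropic Medium}
\label{s:2}

In the frame of the body, a particle has velocity $v=\xi-Ve_d$. We assume only
that the law of the thermal velocity $\xi$ is invariant under orthogonal
transformations and that $\E|\xi|^2<\infty$. The coordinate $X=\xi_1$ is
symmetric and, since $d\ge2$, has no atoms except possibly at $0$. The
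temperature is \emph{positive} if $\E|X|>0$, and \emph{zero} otherwise. With
$x_+=\max\{x,0\}$, put
$$
P(t)=\E(X+t)_+^2,\qquad Q(t)=\E(X+t)_+ .
$$
Then $P'=2Q$, and $Q'(t)=\Prob(X>-t)$ for $t\ne0$. By symmetry of $X$,
\begin{equation}\label{sym}
P(t)+P(-t)=2P(0)+t^2,\qquad Q(t)-Q(-t)=t .
\end{equation}
In particular, both functions $Q(\pm t)/t$ are non-increasing for $t>0$.

In the normalization of \cite{PT1}, the pressure at a point with outer normal
$\nu$ is $\E(-v|\nu)_+^2=P(V\nu_d)$, where $(\cdot|\cdot)$ is the scalar
product. An admissible body has the form
$$
\mathcal B=\{(x,z):\ x\in D,\ f_-(x)\le z\le h-f_+(x)\},
$$
where $f_\pm$ are convex and lower semicontinuous, $\min f_\pm=0$ and
$f_++f_-\le h$. It has a flat midsection if and only if
$\sup f_++\sup f_-\le h$. By \emph{resistance} we mean the component of the
force opposite to the motion, divided by the volume $|D|$ of $D$:
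$$
\frac1{|D|}\int_{\partial\mathcal B}P(V\nu_d)\,\nu_d\,d\mathcal H^{d-1}
=\mathcal R_+(f_+)+\mathcal R_-(f_-),\quad
\mathcal R_\pm(f)=\frac1{|D|}\int_Dq_\pm(|\nabla f|)\,dx .
$$
Here
$$
q_\pm(u)=\pm\big(P(\pm s)-P(0)\big)=2\int_0^sQ(\pm t)\,dt,\qquad
s=s(u)=\frac V{\sqrt{1+u^2}} .
$$
The functions $p_\pm$ of \cite{PT1} are $q_\pm\pm P(0)$. At zero temperature
$q_-\equiv0$, and the two lemmas below then refer to the sign ``$+$'' only. Put
$$
\begin{array}{lll}
k=1,&A=V\,\E|X|&\text{at positive temperature},\\
k=2,&A=V^2&\text{at zero temperature}.
\end{array}
$$

\begin{lemma}\label{l:q}
{\rm(a)} The functions $q_\pm$ are positive, non-increasing and of class $C^2$,
with $q_\pm'(0)=0$ and $-uq_\pm'\le2q_\pm$.

{\rm(b)} Let $e(t)=tQ'(t)/Q(t)$. If $u>0$ and $Q(\pm s)>0$, then $q_\pm'(u)<0$ and
\begin{equation}\label{q2}
q_\pm''(u)=\frac{-u\,q_\pm'(u)}{1+u^2}\,\Big(2+e(\pm s)-\frac1{u^2}\Big).
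\end{equation}
In particular, $q_+''>0$ on $[1,\infty)$.

{\rm(c)} As $u\to\infty$, one has $q_\pm\sim Au^{-k}$, $q_\pm'\sim-kAu^{-k-1}$
and $q_\pm''\sim k(k+1)Au^{-k-2}$.
\end{lemma}

\begin{proof}
Differentiation gives
\begin{equation}\label{q1}
-q_\pm'(u)=2V\,Q(\pm s)\,u\,(1+u^2)^{-3/2}.
\end{equation}
Monotonicity of $Q(\pm t)/t$ gives $q_\pm\ge sQ(\pm s)\ge-uq_\pm'/2$, and the
rest of (a) is clear. The logarithmic derivative of (\ref{q1}) yields
(\ref{q2}); note that $e(s)\ge0$. At positive temperature
$2Q(\pm s)\to\E|X|$ and $e(\pm s)\to0$ as $u\to\infty$, which proves (c). At
zero temperature $q_+=V^2/(1+u^2)$.
\end{proof}

For $\lambda>0$ let
$$
L_\pm(\lambda)=\min_{u\ge0}\big(q_\pm(u)+\lambda u\big),
$$
and let $C_\pm(\lambda)$ be the compact set where the minimum is attained. The
function $L_\pm$ is concave, with superdifferential $\conv C_\pm(\lambda)$.
Hence $\min C_\pm(\lambda)\ge\max C_\pm(\lambda')$ for $\lambda<\lambda'$. Since
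$q_\pm$ is positive and vanishes at infinity, $\min C_\pm(\lambda)\to\infty$ as
$\lambda\to0$. Define
\begin{equation}\label{B}
B_\pm=\max_{u>0}\frac{q_\pm(0)-q_\pm(u)}u ,
\end{equation}
and let $u_\pm^0$ be the largest maximizer. Then $q_\pm'(u_\pm^0)=-B_\pm<0$.
The set $C_\pm(\lambda)$ equals $\{0\}$ for $\lambda>B_\pm$, consists of $0$ and
the maximizers in (\ref{B}) for $\lambda=B_\pm$, and lies in
$(u_\pm^0,\infty)$ for $\lambda<B_\pm$.

\begin{lemma}\label{l:B}
Let $a=\sqrt{(1+\sqrt5)/2}$. Then $B_-<B_+$ and $1\le u_+^0\le a\le u_-^0$.
Moreover, $C_+(B_+)=\{0,u_+^0\}$, and for $\lambda<B_+$ the set $C_+(\lambda)$
consists of the unique root of $q_+'(u)=-\lambda$ in $(u_+^0,\infty)$.
\end{lemma}

\begin{proof}
By (\ref{sym}), $q_+-q_-=s^2$ is strictly decreasing, so $B_-<B_+$.

The ratio in (\ref{B}) is the product of $(V-s)/u$ and the mean of $2Q(\pm t)$
over $[s,V]$. The first factor increases strictly on $(0,a]$ and decreases
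strictly on $[a,\infty)$. The second is non-increasing in $u$ for ``$+$'' and
non-decreasing for ``$-$''. Hence $u_+^0\le a\le u_-^0$.

For ``$+$'' the ratio is also the product of $V^2u/(1+u^2)$ and the mean of
$Q(t)/t$ over $[s,V]$ with weight $t\,dt$. This mean is positive and
non-decreasing in $u$, so all maximizers lie in $[1,\infty)$. There $q_+$ is
strictly convex, and the remaining statements follow.
\end{proof}

\section{All Minimizers in the Two-Dimensional Case}
\label{s:3}

In this section and the next, $d=2$ and the temperature is positive. We use
the multiplier method of \cite{PT1,PT2}, with one multiplier for the whole
boundary.

The concave function $L_+(\lambda)+L_-(\lambda)-\lambda h$ increases for small
$\lambda$ and decreases for $\lambda>B_+$. At a point of maximum,
\begin{equation}\label{split}
h=h_++h_-,\qquad h_\pm\in\conv C_\pm(\lambda).
\end{equation}
By lemma~\ref{l:B}, $C_+(\lambda)$ moves strictly to the right as $\lambda$
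decreases from $B_+$, and at least one of $C_\pm(\lambda)$ is a single point.
Thus (\ref{split}) determines $\lambda$, $h_+$ and $h_-$ uniquely. Let
$u_*>u_+^0$ be the point of $C_+(B_-)$.

\begin{theorem}\label{t:plane}
For every isotropic medium of positive temperature in the plane,
$$
\Ra=\Rr=L_+(\lambda)+L_-(\lambda)-\lambda h .
$$
An admissible figure is a minimizer if and only if
\begin{equation}\label{opt}
f_++f_-=h\ \text{ at }x=\pm1,\qquad |f_\pm'|\in C_\pm(\lambda)\ \text{ a.e.}
\end{equation}
Exactly one of the following cases takes place.

{\rm1)} $h<u_+^0$. The only minimizer is the isosceles trapezium with lateral
slope $u_+^0$, and $\Ra=q_+(0)+q_-(0)-B_+h$.

{\rm2)} $u_+^0\le h\le u_*$. The only minimizer is the isosceles triangle, and
$\Ra=q_+(h)+q_-(0)$.

{\rm3)} $u_*<h<u_*+u_-^0$. The triangle of height $u_*$, placed on an inverted
trapezium with lateral slope $u_-^0$, is a minimizer, and
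$\Ra=q_+(u_*)+q_-(0)-B_-(h-u_*)$.

{\rm4)} $h\ge u_*+u_-^0$ and $h_-\in C_-(\lambda)$. Two isosceles triangles of
heights $h_\pm$ with a common base form a minimizer, and
$\Ra=q_+(h_+)+q_-(h_-)$.

{\rm5)} $h\ge u_*+u_-^0$ and $h_-\notin C_-(\lambda)$. The symmetric hexagon
with front slope $h_+$ and rear slopes $\min C_-(\lambda)$, $\max C_-(\lambda)$
is a minimizer. No symmetric figure of the previous four types is optimal.

In the cases {\rm3)--5)} there is also a continuum of non-symmetric minimizers.
\end{theorem}

\begin{proof}
Since $f_\pm$ is convex with minimum zero,
$\int_{-1}^1|f_\pm'|\,dx=f_\pm(1)+f_\pm(-1)$. So the mean values of $|f_+'|$
and $|f_-'|$ add up to at most $h$. Averaging the inequalities
$q_\pm(|f_\pm'|)\ge L_\pm(\lambda)-\lambda|f_\pm'|$, one finds that the
resistance is at least $L_+(\lambda)+L_-(\lambda)-\lambda h$, with equality
exactly under (\ref{opt}).

By (\ref{split}) there are convex piecewise linear functions $F_\pm$ on $[0,1]$
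with $F_\pm(0)=0$, $F_\pm(1)=h_\pm$ and slopes in $C_\pm(\lambda)$. One may use
the two extreme points of $C_\pm(\lambda)$, or the single slope $h_\pm$ if it
belongs to this set. The functions $f_\pm(x)=F_\pm(|x|)$ satisfy (\ref{opt}).

In the cases 1), 2), 3), relation (\ref{split}) holds with $\lambda=B_+$,
$\lambda=-q_+'(h)$, $\lambda=B_-$, and with $h_+=h$, $h$, $u_*$, respectively.
This gives the stated figures and values. If $h=u_*+u_-^0$, then
$\lambda=B_-$ and $h_-=u_-^0$, which is case 4). For larger $h$ one has
$\lambda<B_-$, so $C_+(\lambda)=\{h_+\}$ and $0\notin C_-(\lambda)$. A symmetric
minimizer then has a triangular front of height $h_+$, and a rear of height
$h_-$ with no horizontal part. The rear can be a triangle only if
$h_-\in C_-(\lambda)$. This proves 4) and 5).

For $h\le u_*$, condition (\ref{opt}) forces $f_-\equiv0$: either
$C_-(\lambda)=\{0\}$, or $h=u_*$ and $|f_+'|=h$ a.e. Then $f_+(\pm1)=h$, and the
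permitted slopes determine $f_+$.

For $h>u_*$, continue $F_-$ linearly beyond $1$ with its last slope $c>0$. For
all small $|t|$, the pair
$$
f_+(x)=h_+|x-t|,\qquad f_-(x)=F_-(|x+th_+/c|)
$$
is admissible and satisfies (\ref{opt}).
\end{proof}

Thus the five types found in \cite{PT2} under restrictions on the density
suffice for all isotropic media, including those with no density.

\section{Gaussian and Related Distributions -- Four Types Suffice}
\label{s:4}

For those $t>0$ where $Q(-t)>0$, put
$$
\mu(t)=-e(-t)=\frac{t\,\Prob(X>t)}{\E(X-t)_+}.
$$

\begin{theorem}\label{t:four}
{\rm(a)} Fix $V$. Case {\rm5)} occurs for no $h$ if and only if
\begin{equation}\label{crit}
\mu\Big(\frac V{\sqrt{1+u^2}}\Big)+\frac1{u^2}\le2\qquad\text{for all }u\ge u_-^0 .
\end{equation}

{\rm(b)} Condition {\rm(\ref{crit})} holds in every medium if $V\le0.9\,\E|X|$.

{\rm(c)} Let $\xi$ have a density $\sigma(|\xi|)$ such that
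$y\mapsto\sigma(e^y)$ is log-concave. Then {\rm(\ref{crit})} holds for all $V$,
and the symmetric minimizer is unique for all $V$ and $h$.
\end{theorem}

\begin{proof}
(a) Since $q_-'(u_-^0)<0$, one has $Q(-s)>0$ for $u\ge u_-^0$. By (\ref{q2}),
condition (\ref{crit}) says that $q_-$ is convex on $[u_-^0,\infty)$. Every pair
$\lambda<B_-$, $h_-\in\conv C_-(\lambda)$ arises from some $h$ in
(\ref{split}). So case 5) is absent exactly when all the sets $C_-(\lambda)$,
$\lambda<B_-$, are intervals or points. Convexity of $q_-$ on $[u_-^0,\infty)$
implies this.

Conversely, maximizing $L_-(\lambda)-\lambda u$ shows that each $u>u_-^0$ lies
in $\conv C_-(\lambda)$ for some $\lambda<B_-$. If this set equals
$C_-(\lambda)$, then $q_-$ has a supporting line at $u$. Hence $q_-$ is convex
on $[u_-^0,\infty)$.

(b) For $u\ge u_-^0\ge a$ one has $u^{-2}<0.62$ and $s\le V/a^2<0.56\,\E|X|$.
Also $\Prob(X>s)\le1/2$ and $\E(X-s)_+\ge(\E|X|-s)/2$. Therefore
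$\mu(s)\le0.56/0.44<1.28$.

(c) We use Pr\'ekopa's theorem \cite{Pr}: integrating a log-concave function
over some of its variables gives a log-concave function. For $t\ge0$ let
$K(t)=\int_{-\pi}^\pi(\cos\varphi-t)_+\,d\varphi$. Then $K=0$ on $[1,\infty)$, and
$K(t)=2\int_t^1\arccos x\,dx$ on $[0,1]$. Since $\arccos$ is concave on $[0,1]$,
the function $K$ is log-concave. It is also non-increasing, so $K(e^y)$ is
log-concave in $y$. In polar coordinates,
$$
Q(-e^y)=\int_{-\infty}^{\infty}\sigma(e^x)\,e^{3x}\,K(e^{y-x})\,dx ,
$$
and this is log-concave in $y$. Its logarithmic derivative is $-\mu(e^y)$, so
$\mu$ is non-decreasing.

It follows that the last factor in (\ref{q2}), for the sign ``$-$'', is strictly
increasing in $u$. At any maximizer in (\ref{B}) one has $q_-'<0$ and
$q_-''\ge0$, hence $q_-''>0$ everywhere to the right of it. This proves
(\ref{crit}). It also shows that $C_-(B_-)=\{0,u_-^0\}$ and that all other sets
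$C_-(\lambda)$ are single points. Uniqueness now follows from (\ref{opt}).
\end{proof}

The gaussian density satisfies the hypothesis of (c), because $-e^{2y}/2$ is
concave. So the classification of \cite{PT1} is valid for a homogeneous ideal
gas at every speed. The same holds for densities proportional to
$e^{-r^\beta}$ with $\beta>0$, to $(1+r^2)^{-\beta}$ with $\beta>2$, and to the
Fermi--Dirac function $1/(1+e^{r^2-\beta})$.

\section{Bounds in Three and More Dimensions}
\label{s:5}

Now let $n=d-1\ge2$; zero temperature is allowed. Let $S$ be the unit sphere of
$\mathbb R^n$ with its uniform probability measure $d\omega$, and put
$w(r)=nr^{n-1}$. Then
$$
\mathcal R_\pm(f)=\int_S\int_0^1w(r)\,q_\pm(|\nabla f(r\omega)|)\,dr\,d\omega .
$$

We first recall the optimal body of revolution, following \cite{PT2}. For
$\lambda>0$ put $U_\pm(0)=0$ and
$$
U_\pm(r)=\max C_\pm\big(\lambda/w(r)\big),\qquad
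M_\pm(r)=w(r)\,q_\pm(U_\pm(r))+\lambda U_\pm(r),
$$
with $U_-=M_-=0$ at zero temperature. The functions $U_\pm$ are non-decreasing
and bounded by $nq_\pm(0)/\lambda$. The monotone functions $\max C_\pm(\cdot)$
have at most countably many jumps, so $\int_0^1(U_++U_-)\,dr$ is continuous in
$\lambda$. It tends to $\infty$ as $\lambda\to0$ and vanishes for large
$\lambda$. From now on $\lambda$ is chosen so that this integral equals $h$,
and
$$
F_\pm(r)=\int_0^rU_\pm(\rho)\,d\rho,\qquad h_\pm=F_\pm(1).
$$
Integrating the inequality $wq_\pm(u)+\lambda u\ge M_\pm$ along the profiles of
any body of revolution, one sees that the pair $F_\pm(|x|)$ is optimal among
such bodies, and
\begin{equation}\label{rev}
\Rr=\int_0^1(M_++M_-)\,dr-\lambda h .
\end{equation}

The next lemma extends this estimate to bodies without symmetry. It rests on
the tangent plane inequality behind the usual gradient bound for bounded
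convex functions.

\begin{lemma}\label{l:low}
An admissible body with $f_\pm\le H_\pm$ has resistance at least
$$
\Rr-\sum_\pm\int_0^1\min\{M_\pm(r),\,\lambda H_\pm\}\,dr .
$$
\end{lemma}

\begin{proof}
Omit the sign. Let $f$ be differentiable at $x=r\omega$. Its tangent plane at
$x$ has maximum $f(x)+|\nabla f|-r\,\partial_rf$ on $D$, and this is at most $H$.
Hence $|\nabla f|\le H+(\partial_rf)_+$, and therefore
$$
w\,q(|\nabla f|)+\lambda(\partial_rf)_+\ge(M-\lambda H)_+=M-\min\{M,\lambda H\}.
$$
Since $f$ is convex and non-negative, $\int_0^1(\partial_rf)_+\,dr\le f(\omega)$.
Integrate over $r$ and $\omega$, add the results for the two signs, and use
$f_++f_-\le h$ and (\ref{rev}).
\end{proof}

\begin{theorem}\label{t:bounds}
For $d\ge3$, every isotropic medium, and all $V,h>0$,
$$
\Big(1-\frac{12\ln d+9}{d+1}\Big)\Rr\le\Ra\le\Rf<\Rr .
$$
\end{theorem}

\begin{proof}
For either sign, lemma~\ref{l:q}(a) gives $\lambda U=-wUq'(U)\le2wq(U)$. Hence
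$\lambda h\le2\Rr$ and $\int_0^1(M_++M_-)\,dr\le3\Rr$. With $y=r^{n-1}$ one has
$$
y\,M(1)\le M(r)\le y^{1/3}M(1).
$$
The first inequality follows from $M(r)=\min_u(ynq(u)+\lambda u)$. For the
second, take $u=y^{1/3}U(1)$ and use that $u^2q(u)$ is non-decreasing. The first
one gives $M_+(1)+M_-(1)\le3n\Rr$. Apply lemma~\ref{l:low} with $H_\pm=h$ and
split the integral at $\bar r=n^{-3/(n+2)}$:
$$
\Rr-\Ra\le3n\Rr\int_0^{\bar r}r^{(n-1)/3}\,dr+2\lambda h(1-\bar r)
\le\frac{9+12\ln n}{n+2}\,\Rr .
$$

For the strict inequality we use the second variation, as in \cite{BFK}. Since
$B_+>B_-$, the function $U_-$ vanishes wherever $U_+$ does. So $h_+>0$, and
$U_+>u_+^0\ge1$ on some interval $(\rho,1)$. There $wq_+'(U_+)=-\lambda$ and
$q_+''(U_+)>0$, whence $U_+\in C^1$ and $U_+'>0$. In the annulus $\rho<|x|<1$ the
function $f=F_+(|x|)$ thus has a continuous positive definite Hessian, and
$0<f<h_+$.

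Take a non-zero $\chi\in C_c^\infty(\rho,1)$ and a spherical harmonic $Y$ of
degree $p$ with $\int_SY^2d\omega=1$. For small $|t|$, the front
$f+t\chi(r)Y(\omega)$ gives an admissible body with a flat midsection. The second
derivative of its resistance at $t=0$ is
$$
\int_\rho^1w\Big(q_+''(U_+)\,\chi'^2+p(p+n-2)\,\frac{q_+'(U_+)}{U_+}\,\frac{\chi^2}{r^2}\Big)dr ,
$$
which is negative for large $p$.
\end{proof}

We next find the behaviour of the body of revolution when $V$ and the law of
$X$ are fixed and $nh\to\infty$. Put
$$
m=\frac{n+k}{k+1},\qquad
W(r)=\Big(\frac{kA\,w(r)}\lambda\Big)^{1/(k+1)}=W(1)\,r^{m-1}.
$$
Take either sign at positive temperature, and ``$+$'' at zero temperature. Since
$q(u)\le Cu^{-k}$, comparison with $u=W$ gives
\begin{equation}\label{UW}
U\le M/\lambda\le CW .
\end{equation}
Thus $h\le CW(1)/m$, so $W(1)\to\infty$. As $W\to\infty$, the equation
$wq'(U)=-\lambda$ and lemma~\ref{l:q}(c) give $U\sim W$ and
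$wq(U)\sim\lambda W/k$. Substitute $y=r^m$, so that $W\,dr=W(1)\,dy/m$ and
$W\ge W(1)y$. Dominated convergence yields
$$
\int_0^1U\,dr\sim\frac{W(1)}m,\qquad\int_0^1wq(U)\,dr\sim\frac{\lambda W(1)}{km}.
$$
Since $\lambda=kAn/W(1)^{k+1}$, we have proved the following.

\begin{lemma}\label{l:rev}
As $nh\to\infty$, one has $W(1)\sim mh_+$ and $\lambda h\sim k\Rr$. At positive
temperature $h_\pm\sim h/2$ and $\Rr\sim16An/((n+1)^2h)$. At zero temperature
$h_+=h$ and $\Rr\sim27An/((n+2)^3h^2)$.
\end{lemma}

\begin{corollary}\label{c:3}
For $d=3$ and any isotropic medium of positive temperature,
$\limsup_{h\to\infty}\Ra/\Rr\le9\sqrt2/16<0.8$.
\end{corollary}

\begin{proof}
The crossed wedges $f_+=h|x_1|/\sqrt2$, $f_-=h|x_2|/\sqrt2$ define an admissible
body. Its resistance is $(2\sqrt2+o(1))A/h$, while $\Rr\sim32A/(9h)$.
\end{proof}

\section{High Dimensions -- Exact Asymptotics of the Gain}
\label{s:6}

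Here $V$, $h$ and the law of $X$ do not depend on $d$. This covers an ideal gas
or a mixture of ideal gases at a given temperature, and also Newton's medium.

\begin{theorem}\label{t:asym}
Let $d\to\infty$. At positive temperature,
$$
1-\frac{\Rf}{\Rr}=(2+o(1))\frac{\ln d}d
$$
and
$$
\Big(\frac83-o(1)\Big)\frac{\ln d}d\le1-\frac{\Ra}{\Rr}\le(4+o(1))\frac{\ln d}d .
$$
In particular, $\Ra<\Rf$ for large $d$. At zero temperature $\Ra=\Rf$, and
$$
1-\frac{\Ra}{\Rr}=(6+o(1))\frac{\ln d}d .
$$
\end{theorem}

To show that lemma~\ref{l:low} is almost attained, we replace the spherical
level sets of $F(|x|)$ by random polytopes. Along most rays the profile hardly
changes, but the facets are met obliquely and are therefore steeper than the
profile. Covering a sphere by random caps is a classical device; see Rogers
\cite{Ro} and Wyner \cite{Wy}.

\begin{proof}
At zero temperature one may replace $f_-$ by $0$, so $\Ra=\Rf$. Put
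$\ell=(\ln n)/m$. By lemma~\ref{l:rev}, $W(1)\asymp n$, $\lambda\asymp n^{-k}$, and
$\lambda h\ell\sim k(k+1)\Rr\ln d/d$. It therefore suffices to prove that
\begin{equation}\label{goal1}
\Rr-\Rf=(1+o(1))\,\lambda h\ell
\end{equation}
and, at positive temperature,
\begin{equation}\label{goal2}
(4/3-o(1))\,\lambda h\ell\le\Rr-\Ra\le(2+o(1))\,\lambda h\ell .
\end{equation}

\emph{Step 1: upper bounds for the gain.}
Split the integral in lemma~\ref{l:low} at $r=e^{-\ell}$, where $r^m=1/n$. By
(\ref{UW}), the inner part is at most $C\lambda W(1)/(mn)=o(\lambda\ell)$. The
outer part is at most $\lambda(H_++H_-)\ell$. One can take $H_++H_-=h$ for a body
with a flat midsection, and $H_\pm=h$ for any body. This gives the upper bounds
in (\ref{goal1}) and (\ref{goal2}).

\emph{Step 2: the construction.}
Fix $\varepsilon\in(0,1/4)$ and $H>0$; constants may depend on them, and $n$ is
large. Fix a sign (``$+$'' at zero temperature) and omit it. Define
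$r_0<\dots<r_J$ by
$$
W(r_j)=n^\varepsilon e^{\varepsilon j},\qquad
J=\lfloor\varepsilon^{-1}(1-2\varepsilon)\ln n\rfloor .
$$
These points do not depend on the sign. One has $W(r_J)\le n^{1-\varepsilon}$,
$1-r_j\asymp\ell$, $r_j-r_{j-1}\sim\varepsilon/m$, and
$r_J-r_0\sim(1-2\varepsilon)\ell$. Differentiating $wq'(U)=-\lambda$ and using
lemma~\ref{l:q}(c), one obtains, uniformly on $[r_0-1/n,\,r_J+1/n]$,
\begin{equation}\label{U'}
U\sim W,\qquad U'\sim mW .
\end{equation}
On the same interval Taylor's formula gives, for $U/2\le u\le2U$,
\begin{equation}\label{taylor}
wq(u)+\lambda u-M\le C\lambda\,(u-U)^2/W .
\end{equation}

Put $I_0=[0,r_0]$, $I_{J+1}=[r_J,1]$, $\eta_0=\eta_{J+1}=0$ and
$\Theta_0=\Theta_{J+1}=S$. For $1\le j\le J$ put $I_j=[r_{j-1},r_j]$ and
$\eta_j=H/W(r_j)$, and let $\Theta_j\subset S$ be a finite set, to be chosen in
step~3. Let $f$ be the supremum of the affine functions
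\begin{equation}\label{planes}
g(x)=F(\rho)+U(\rho)\big((1+\eta_j)(x|\theta)-\rho\big),
\end{equation}
where $0\le j\le J+1$, $\rho\in I_j$ and $\theta\in\Theta_j$. Equivalently,
$f=\max_jF_j\circ\gamma_j$, where
$$
F_j(y)=\sup_{\rho\in I_j}\big(F(\rho)+U(\rho)(y-\rho)\big),\qquad
\gamma_j(x)=(1+\eta_j)\max_{\theta\in\Theta_j}(x|\theta).
$$
Here $F_j\le F$ on $[0,1]$, with equality on $I_j$. The function $f$ is convex.
Since $g(0)\le0$ always and $g\equiv0$ for $\rho=0$, one has $f\ge0$ and $f(0)=0$.

The maximum of (\ref{planes}) on $D$ is $b=T(\rho)+\eta_jU(\rho)$, where
$T(\rho)=F(\rho)+(1-\rho)U(\rho)$. The function $T$ is non-decreasing,
$T(1)=F(1)$, and $T(r_J)=O(n^{-\varepsilon}\ln n)$ by (\ref{UW}). Hence, uniformly,
\begin{equation}\label{peaks}
\begin{array}{ll}
b=o(1)&\text{if }j=0,\\
b=\eta_j|\nabla g|+o(1)\le H+o(1)\quad&\text{if }1\le j\le J,\\
b\le F(1)&\text{if }j=J+1 .
\end{array}
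\end{equation}

\emph{Step 3: the choice of directions.}
The cap $\{\theta\in S:(\omega|\theta)\ge1-t\}$ has measure
$$
\alpha(t)=c_n\int_0^t\big(y(2-y)\big)^{(n-3)/2}dy .
$$
The function $y^{1/3}(2-y)$ increases on $(0,1/2]$. A change of variable
therefore gives $\alpha(\kappa t)\ge\kappa^{n/3}\alpha(t)$ whenever $\kappa\ge1$
and $\kappa t\le1/2$.

Put $\kappa=n^{15/n}=1+O(\ln n/n)$ and $t_j=\eta_j/(1+\eta_j)$. For
$1\le j\le J$, let $\Theta_j$ consist of $N_j=\lceil1/\alpha(t_j)\rceil$
independent uniform points of $S$. Call $\omega\in S$ \emph{good} if
\begin{equation}\label{good}
t_j/\kappa\le1-\max_{\theta\in\Theta_j}(\omega|\theta)\le\kappa t_j
\qquad\text{for }1\le j\le J .
\end{equation}
For fixed $\omega$ and $j$, the left inequality fails with probability at most
$N_j\alpha(t_j/\kappa)\le2n^{-5}$. The right one fails with probability at most
$\exp(-N_j\alpha(\kappa t_j))\le\exp(-n^5)$. So, for each fixed $\omega$,
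\begin{equation}\label{bad}
\Prob(\omega\text{ is not good})\le3Jn^{-5}.
\end{equation}

\emph{Step 4: resistance along a good ray.}
We claim that, for almost every good $\omega$,
\begin{equation}\label{ray}
\int_0^1w\,q(|\nabla f(r\omega)|)\,dr\le\int_0^1w\,q(U)\,dr
-\big((1-2\varepsilon)e^{-\varepsilon}-o(1)\big)\lambda H\ell ,
\end{equation}
where $o(1)$ does not depend on $\omega$ or on the sets $\Theta_j$.

Put $\zeta_j=\gamma_j(\omega)-1$. By (\ref{good}),
$|\zeta_j|\le(\kappa-1)\eta_j$, and $\zeta_0=\zeta_{J+1}=0$. Let
$$
\varphi(r)=f(r\omega)=\max_jF_j(r+r\zeta_j),
$$
and call $j$ \emph{active} at $r$ if it attains this maximum. For $1\le j\le J$
the Lipschitz constant of $F_j$ is $U(r_j)$. Hence
$F_j(r+r\zeta_j)-F_j(r)=O(\ln n/n)$ for all $j$. Since $\max_jF_j=F$, an active
index satisfies
\begin{equation}\label{active}
F(r)-F_j(r)\le C\ln n/n .
\end{equation}
For $0\le i\le J$ put
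$$
\Delta_i=\frac{\ln n}{n\sqrt{W(r_i)}}=o(1/n),\qquad
Z_i=[r_i-\Delta_i,\,r_i+\Delta_i].
$$
The difference $F-F_j$ does not decrease as one moves away from $I_j$. By
(\ref{U'}), at distance $\Delta_i$ beyond an endpoint $r_i$ of $I_j$ it is already
at least $cnW(r_i)\Delta_i^2=c\ln^2n/n$, which violates (\ref{active}). Thus only
$i$ and $i+1$ can be active in $Z_i$, and only $j$ is active in
$I_j\setminus\bigcup_iZ_i$.

In particular $\varphi(1)=F(1)$, so $\int_0^1\varphi'\,dr=\int_0^1U\,dr$. Writing
$u=|\nabla f(r\omega)|$, one gets
\begin{equation}\label{E}
\int_0^1w\big(q(u)-q(U)\big)dr
=\int_0^1\Big(\big[wq(u)+\lambda u-M\big]-\lambda(u-\varphi')\Big)dr .
\end{equation}
For almost all $(r,\omega)$, and $j$ active,
$$
u=(1+\eta_j)F_j'(r+r\zeta_j),\qquad\varphi'=(1+\zeta_j)F_j'(r+r\zeta_j),
$$
where $F_j'(y)$ is the value of $U$ at the point of $I_j$ nearest to $y$. There
are three cases.

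(a) $r$ lies in $I_0\cup I_{J+1}$ and in no $Z_i$. Then $u=\varphi'=U$, and the
integrand on the right of (\ref{E}) vanishes.

(b) $r\in Z_i$. By (\ref{U'}),
$$
|u-U|\le CnW(\Delta_i+|\zeta_j|)+C\eta_jW\le C\sqrt W\ln n .
$$
By (\ref{taylor}) and $u\ge\varphi'$, the integrand is at most $C\lambda\ln^2n$.
The total length of the $Z_i$ is $O(n^{-1-\varepsilon/2}\ln^2n)$, so they
contribute at most $o(\lambda\ell)$.

(c) $r$ lies in $I_j$, $1\le j\le J$, and in no $Z_i$. Now
$|u-U|\le CnW|\zeta_j|+C\eta_jW\le C\ln n$. So the square bracket in (\ref{E}) is
$O(\lambda n^{-\varepsilon}\ln^2n)=o(\lambda)$. On the other hand,
$$
u-\varphi'=(\eta_j-\zeta_j)F_j'(r+r\zeta_j)
=(1+o(1))\,H\,\frac{W(r)}{W(r_j)}\ge(e^{-\varepsilon}-o(1))H .
$$
These points form a set of length $(1-2\varepsilon+o(1))\ell$, and (\ref{ray})
follows.

On any ray the left side of (\ref{ray}) is at most $q(0)$. Since
$\lambda\ell\ge cn^{-3}$, a set of exceptional directions of measure
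$O(J^2n^{-5})$ affects the average of (\ref{ray}) over $S$ by only
$o(\lambda\ell)$.

\emph{Step 5: bodies with a flat midsection.}
At positive temperature take $H=(1-\varepsilon)h/2$ and construct $f_+$ and $f_-$
as above. At zero temperature take $H=(1-\varepsilon)h$ and $f_-=0$. By
(\ref{peaks}) and lemma~\ref{l:rev}, $f_\pm\le h_\pm$. So the body is admissible
and has a flat midsection. By (\ref{bad}) and Fubini's theorem, the sets
$\Theta_j$ can be chosen so that the directions which are not good have measure
$O(Jn^{-5})$. Then (\ref{ray}) gives
$$
\Rr-\Rf\ge\big((1-\varepsilon)(1-2\varepsilon)e^{-\varepsilon}-o(1)\big)\lambda h\ell .
$$
Since $\varepsilon$ is arbitrary, (\ref{goal1}) is proved.

\emph{Step 6: bodies without a flat midsection.}
Let the temperature be positive, and take $H=\frac23(1-\varepsilon)h$. Choose the
front sets $\Theta_j^+$ independently of the rear sets $\Theta_j^-$, and let
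$G_\pm$ be the corresponding sets of good directions. From the front family
(\ref{planes}) discard all functions with $j\ge1$ and $\theta\notin G_-$. From the
rear family discard all those with $j\ge1$ and $\theta\notin G_+$. The suprema
$\tilde f_\pm\le f_\pm$ of the remaining functions are convex and have minimum
zero.

Let us check that $\tilde f_++\tilde f_-\le h$. Take a remaining front function
$g$, with index $j$, gradient $u\theta$ and maximum $b$. Take a remaining rear
function $g'$, with index $i$, gradient $u'\theta'$ and maximum $b'$. If $i=0$, or
$j=0$, or $i=j=J+1$, then $b+b'\le h$ by (\ref{peaks}). In the other cases put
$\tau=1-(\theta|\theta')$. Since $\theta\in G_-$ and $\theta'\in G_+$, the left
inequality in (\ref{good}) gives
$$
\tau\ge(1-o(1))\max\{\eta_i,\eta_j\}.
$$
From $(u+u')^2-|u\theta+u'\theta'|^2=2\tau uu'$ one obtains
\begin{align*}
\max_D(g+g')&=b+b'-\big(u+u'-|u\theta+u'\theta'|\big)\\
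&\le b+b'-\frac{\tau uu'}{u+u'}\le b+b'-\frac\tau2\min\{u,u'\}.
\end{align*}
If $1\le i,j\le J$, then $\tau u\ge b-o(1)$ and $\tau u'\ge b'-o(1)$ by
(\ref{peaks}). The maximum is then at most
$$
b+b'-\tfrac12\min\{b,b'\}+o(1)\le\tfrac32H+o(1)<h .
$$
If $j=J+1$ and $1\le i\le J$, then $u\ge U_+(r_J)\ge(1-o(1))u'$ by (\ref{U'}). The
maximum is then at most $h_++b'/2+o(1)\le5h/6+o(1)<h$. The case $i=J+1$ is
symmetric. Thus $\tilde f_\pm$ define an admissible body.

Suppose that $\omega\in G_+\cap G_-$ and that, for each $1\le j\le J$, a point of
$\Theta_j^+$ nearest to $\omega$ lies in $G_-$. Then $\tilde f_+=f_+$ on the whole
ray through $\omega$. Since $\tilde f_+\le f_+$, their gradients agree on this ray
wherever both exist. So (\ref{ray}) holds for $\tilde f_+$ for almost all such
$\omega$.

The nearest points of $\Theta_j^+$ are independent of the rear sets. By
(\ref{bad}), a fixed $\omega$ therefore violates the above conditions with
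probability at most $3J(J+2)n^{-5}$. The same is true with the signs exchanged.
Hence, for some choice of the sets, the exceptional directions for both surfaces
have measure $O(J^2n^{-5})$, and
$$
\Rr-\Ra\ge\big((1-2\varepsilon)e^{-\varepsilon}-o(1)\big)\,2\lambda H\ell .
$$
Letting $\varepsilon\to0$ completes the proof of (\ref{goal2}).
\end{proof}

\section{Conclusions and Open Questions}

In the plane, the problem of \cite{PT1} has been solved for all convex figures and
all isotropic media. The front of an optimal figure has the same simple form in
every medium. Whether a fifth type is needed depends only on the rear, through
inequality (\ref{crit}).

For $d\ge3$ symmetry is always broken. The relative gain is $O(\ln d/d)$
uniformly in all the data, and theorem~\ref{t:asym} shows that this order is
exact. The constant is determined in Newton's medium and, for bodies with a flat
midsection, at positive temperature.

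For arbitrary convex bodies at positive temperature we have only placed the
constant between $8/3$ and $4$. We have not found the exact minimum in any fixed
dimension $d\ge3$. Corollary~\ref{c:3} suggests that $\Ra<\Rf$ already for long
three-dimensional bodies, but we have no proof of this.

\begin{thebibliography}{99}

\bibitem{BFK} F. Brock, V. Ferone and B. Kawohl, A symmetry problem in the
calculus of variations, \emph{Calc. Var.} 4 (1996), 593--599.

\bibitem{But} G. Buttazzo, The problem of minimal resistance, old and new,
arXiv:2511.01041.

\bibitem{BK} G. Buttazzo and B. Kawohl, On Newton's problem of minimal
resistance, \emph{Math. Intelligencer} 15 (1993), 7--12.

\bibitem{LRP} T. Lachand-Robert and M. A. Peletier, Newton's problem of the body
of minimal resistance in the class of convex developable functions,
\emph{Math. Nachr.} 226 (2001), 153--176.

\bibitem{LP} L. Lokutsievskiy and A. Plakhov, Isoperimetric problem for
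quasi-Finsler metrics and shapes of least aerodynamic resistance,
arXiv:2608.17783.

\bibitem{LWZ} L. Lokutsievskiy, G. Wachsmuth and M. Zelikin, Non-optimality of
conical parts for Newton's problem of minimal resistance in the class of convex
bodies and the limiting case of infinite height, arXiv:2009.12128.

\bibitem{LZ} L. V. Lokutsievskiy and M. I. Zelikin, The analytical solution to
Newton's aerodynamic problem in the class of bodies with vertical plane of
symmetry and developable side boundary, arXiv:1905.02028.

\bibitem{Pl} A. Plakhov, \emph{Exterior Billiards}, Springer, New York, 2012.

\bibitem{PT1} A. Yu. Plakhov and D. F. M. Torres, Two-dimensional problems of
minimal resistance in a medium of positive temperature, arXiv:math/0404194.

\bibitem{PT2} A. Yu. Plakhov and D. F. M. Torres, Newton's aerodynamic problem in
media of chaotically moving particles, \emph{Sb. Math.} 196 (2005), 885--933.

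\bibitem{Pr} A. Pr\'ekopa, On logarithmic concave measures and functions,
\emph{Acta Sci. Math. (Szeged)} 34 (1973), 335--343.

\bibitem{Ro} C. A. Rogers, Covering a sphere with spheres, \emph{Mathematika} 10
(1963), 157--164.

\bibitem{Wy} A. D. Wyner, Random packings and coverings of the unit $n$-sphere,
\emph{Bell System Tech. J.} 46 (1967), 2111--2118.

\end{thebibliography}

\end{document}
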